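\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Long-Run Acceleration of the Randomized Kaczmarz Method\\ with a Reused Johnson-Lindenstrauss Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized Kaczmarz method solves a consistent system $Ax=b$ in $n$ unknowns by projecting onto one equation at a time. For random rows, using the best of $N$ sampled equations multiplies its rate by about $2\log N$. Eldar and Needell proposed to locate that equation with a $d$-dimensional Johnson-Lindenstrauss sketch, drawn once and used in every iteration. We ask how much of the gain survives after the iterates have adapted to the sketch, and answer this for tall Gaussian systems with normalized rows. When $b=0$ and $d/n\to\alpha>0$, the first iteration retains the fraction $\alpha/(1+\alpha)$ of the gain. In the long run, however, sketched selection multiplies the rate only by $2/(2-\alpha)$ if $d\le n$. The logarithmic gain returns for $\alpha>1$, with an explicit coefficient that changes form at $\alpha=4$. When $b\ne0$ the sketch gives no long-run gain to leading order, however large $d$ is. The results hold for one fixed matrix and every starting point.
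\end{abstract}

\section{Introduction}

The Kaczmarz method~\cite{K} solves a consistent overdetermined system $Ax=b$ while handling a single equation at a time. Let $a_1,\dots,a_m$ be the rows of the $m\times n$ matrix $A$, scaled to unit length. An iteration chooses an index $i$ and sets
$$
x_{k+1}=x_k+\big(b[i]-\pr{a_i}{x_k}\big)a_i .
$$
This lowers $\|x_k-x\|^2$ by the square of the residual $b[i]-\pr{a_i}{x_k}$, so the speed of the method is decided by the choice of rows. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

\subsection{Random, greedy and sketched selection}

Strohmer and Vershynin~\cite{SV} proved exponential convergence when the row is chosen at random. On a very tall Gaussian system, this randomized Kaczmarz (RK) method contracts the mean squared error by about $1-1/n$ per iteration. Taking the largest of $N$ sampled residuals improves the factor to about $1-2\log N/n$, at the price of $N$ inner products.

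Eldar and Needell~\cite{EN} replace these inner products by $\pr{\Phi a_i}{\Phi x_k}$, where $\Phi$ is a $d\times n$ Gaussian matrix. Their method, called RKJL, stores the vectors $\Phi a_i$ in advance, so the same $\Phi$ serves for the whole run. They compare one step of RKJL with one step of RK, up to an additive error. They leave the dependence of the rate on $d$ to experiment, and expect $d=O(\log n)$ to come close to exact selection on large systems. Their argument applies the Johnson-Lindenstrauss Lemma to a set containing the iterates, although the iterates depend on $\Phi$.

Selection by exact residuals has since been studied in depth~\cite{DHN,BW,GMMN}. In particular, Haddock and Ma~\cite{HM} bound its gain through the dynamic range of the residual, which they estimate for Gaussian matrices when most rows are independent of the iterate. Nutini et al.~\cite{NS}, citing RKJL, give rates for approximate greedy rules, with the accuracy of the rule as a hypothesis. A separate literature shows that an adversary can defeat a reused linear sketch~\cite{HW,CS}, and fresh sketches have been shown to help in iterative regression~\cite{MLD}. We know of no earlier result that determines the effect of reuse on Kaczmarz row selection.

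\subsection{The effect of reuse}

We ask at what rate RKJL converges once its iterates have had time to adapt to $\Phi$. Say that a method has \emph{speed-up} $S$ if its mean squared error decays like $e^{-Sk/n}$. For independent rows uniform on the sphere, RK has $S\approx1$ and exact selection has $S\approx 2\log N$. We prove that for $b=0$, the case analyzed and tested in~\cite{EN}, and $d/n\to\alpha>0$, selection through a Gaussian sketch has
\begin{equation}\label{eq:main}
S=(1+o(1))\times
\begin{cases}
\dfrac{2}{2-\alpha}, & d\le n,\\[3mm]
\dfrac{4(\sqrt\alpha-1)^2}{\alpha+2(\sqrt\alpha-1)^2}\cdot 2\log N, & 1<\alpha\le4,\\[4mm]
\dfrac{\alpha-2}{\alpha-1}\cdot 2\log N, & \alpha\ge4 .
\end{cases}
\end{equation}
By contrast, a step from a point independent of $\Phi$ has speed-up about $\frac{\alpha}{1+\alpha}\,2\log N$ for every $\alpha>0$. Thus a sketch that reduces the dimension loses the entire logarithmic gain through reuse. The reason is that selection quickly clears the error from the directions that the sketch sees well, and what remains lies where the sketch is weak.

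The bound $2/(2-\alpha)$ for $\alpha<1$ holds for every linear sketch, and also for every rule that chooses unused rows from their sketches. For $b\neq0$, or for $d=o(n)$, we show that $S\le1+o(1)$.

RKJL also has a safeguard, the Test step, which compares the selected row with a random one using exact residuals. It changes the first line of~\eqref{eq:main} by a factor between $1$ and $2$ and leaves the other two unchanged. For $b\ne0$ or $d=o(n)$ it raises the bound to $1+2/\pi$. This is exactly the speed-up obtained by taking the better of two random rows, with no sketch.

Section~\ref{sec:imp} specifies the method and the model, Section~\ref{sec:just} contains the statements and proofs, and Section~\ref{sec:num} evaluates the formulas.

\section{Implementation and Model}\label{sec:imp}

\subsection{Implementation}

We study the algorithm of~\cite{EN} with a general sample size $N$; the original has $N=n$. As in the analysis there, rows are sampled without replacement.

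\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textsc{One iteration of RKJL}
\begin{description}
\item[Select:] Draw a uniformly random ordered sample of $N$ distinct rows. Let $a_j$ be the one that maximizes
$$|b[i]-\pr{\Phi a_i}{\Phi x_k}|\,/\,\|\Phi a_i\|,$$
with ties resolved in favor of the later row.
\item[Test:] If the first row of the sample has a larger exact residual than $a_j$ in absolute value, let it replace $a_j$.
\item[Project:] Put $x_{k+1}=x_k+(b[j]-\pr{a_j}{x_k})a_j$.
\end{description}}}
\medskip

We treat the method both with and without the Test step, and set
$$\kappa_0=1\quad\text{without Test},\qquad \kappa_0=1+2/\pi\quad\text{with Test}.$$
Write $e_k=x_k-x$ and $M=\Phi^T\Phi$. The numerator in the Select step equals $|\pr{a_i}{v_k}|$, where
\begin{equation}\label{eq:v}
v_k=Mx_k-x=Me_k+(M-I)x .
\end{equation}

\noindent\textbf{Remarks. 1.} An iteration costs $O((N+n)d)$ operations, against $O(n)$ for RK.

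\textbf{2.} For $b=0$ the iteration is matching pursuit for the signal $x_0$ in the dictionary $\{a_i\}$, with atoms chosen by sketched correlations. The homogeneous case is therefore of interest although its solution is known.

\subsection{Model}

Fix $\varepsilon\in(0,1/2)$ and let $n\to\infty$. The rows of $A$ are independent and uniform on the unit sphere, and independent of $\Phi\neq0$ and $x$. Except in Theorem~\ref{thm:rules}, we assume
\begin{equation}\label{eq:size}
n^{\varepsilon}\le N\le n^{1/\varepsilon},\qquad m\ge Nn^{1+\varepsilon}.
\end{equation}
A \emph{Gaussian sketch} has independent $\mathcal N(0,1/d)$ entries. When $\Phi$ is random we condition on it.

The matrix $A$ is drawn once, and expectations of the iterates are over the sampling alone. The speed-up $S$ denotes any limit point of
$$-\frac nk\log\E\|e_k\|^2\qquad(k\to\infty).$$
A statement such as $S\le s+o(1)$ means that, with probability tending to one over $A$ and $\Phi$, the bound holds simultaneously for all $x_0\ne x$ and all limit points.

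We write $\tau(B)=\frac1n\operatorname{tr}B$. The symbol $\tO$ hides powers of $\log n$, and $c,C$ are positive constants that may change from line to line. For independent standard normal variables $Z_i$, with density $\varphi$, put
$$h=\E\max_{2\le i\le N}Z_i^2-1=(2+o(1))\log N .$$

\section{Analytical Justification}\label{sec:just}

The progress of one step depends on the direction of the error, which is hard to follow. We avoid following it. Instead we find functions $W$, comparable to $\|e\|^2$, whose expected relative decrease obeys the same sharp bound in every direction. Each $W$ is a geometric mean of at most two quadratic forms.

\subsection{Reduction to one Gaussian step}

For $v\in\R^n$ and $e\ne0$, let $e^+=e-\pr aea$ be the result of one iteration from the error $e$, in which the Select step uses the scores $|\pr{a_i}v|/\|\Phi a_i\|$.

We compare this with an ideal step. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors, and let $g_*$ maximize $|\pr{g_i}v|/\|\Phi g_i\|$ over $i\ge2$, with the same rule for ties. Put $g=g_*$, unless the Test step is in use and $|\pr{g_1}e|>|\pr{g_*}e|$, in which case put $g=g_1$. For a quadratic form $V(e)=\pr e{Be}$ define
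\begin{equation}\label{eq:L}
D=\E\big[\pr ge\,g\big],\qquad \cL V=-2\pr D{Be}+\tau(B)\pr De .
\end{equation}
The first lemma is uniform in $v$ and $e$. This is what allows the iterates to depend on $A$ and $\Phi$.

\begin{lemma}\label{lem:transfer}
Let $B_1,B_2$ be positive definite with condition numbers $\tO(1)$, and let $\beta_1,\beta_2\ge0$ have sum $1$, all independent of $A$. Put
$$V_j(e)=\pr e{B_je},\qquad W=V_1^{\beta_1}V_2^{\beta_2},\qquad \Delta=\beta_1\frac{\cL V_1}{V_1}+\beta_2\frac{\cL V_2}{V_2}.$$
With probability $1-o(1)$ over $A$, for all $v$ and all $e\neq0$,
\begin{equation}\label{eq:transfer}
\E\, W(e^+)=\Big(1+\frac{\Delta+O(n^{-c})}n\Big)W(e).
\end{equation}
In particular, let $s=O(\log n)$. If $\Delta\ge-s$ at every state of the method, then $S\le s+o(1)$. If $\Delta\le-s$ at every state, then $S\ge s-o(1)$.
\end{lemma}

\begin{proof}
The last claims follow by iterating~\eqref{eq:transfer}. To prove~\eqref{eq:transfer}, scale so that $\|e\|=\|B_j\|=1$, and note that
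$$V_j(e-\pr aea)=V_j(e)-2\pr ae\pr a{B_je}+\pr ae^2\pr a{B_ja}.$$
Define
\begin{align*}
F(a)&=n\big(W(e-\pr aea)/W(e)-1\big),\\
F_0(a)&=n\textstyle\sum_j\beta_j\big(-2\pr ae\pr a{B_je}+\tau(B_j)\pr ae^2\big)/V_j(e),\\
T(a)&=n\big(\pr ae^2+\pr a{B_1e}^2+\pr a{B_2e}^2\big).
\end{align*}
Then $\Delta=\E F_0(g/\sqrt n)$. For unit $a$, both $|F|$ and $|F_0|$ are $\tO(T)$, since a geometric mean lies between its terms. Let $F_1$ be $F_0$ clipped at a level $\tO(1)$, chosen so that $F_1=F_0$ whenever $T\le\log^2n$. Call a unit vector $a$ \emph{regular} if $|\pr a{B_ja}-\tau(B_j)|\le n^{-1/3}$ for $j=1,2$. For regular $a$, Taylor expansion gives
\begin{equation}\label{eq:clip}
|F-F_1|\le\tO\big(n^{-1/3}+T\,\mathbf 1_{\{T>\log^2n\}}\big).
\end{equation}

For an ordered sample $\omega$, let $f(\omega)$ and $f_1(\omega)$ be the values of $F$ and $F_1$ at the row chosen from $\omega$. Let $\bar f_1$ be the expectation of $f_1$ for $N$ independent uniform rows. All of these depend on $(v,e)$. We must compare $\Delta$ with the average $\operatorname{avg}f$ over all samples from $A$.

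\emph{Independent blocks.} We use Hoeffding's representation of a $U$-statistic~\cite{H}. Let $K=\lfloor n^{1+\varepsilon}\rfloor\le m/N$. Permute the rows of $A$ and take the mean of $f$ over the first $K$ consecutive blocks of $N$ rows. Averaging over permutations gives $\operatorname{avg}f$. By Jensen's inequality,
\begin{equation}\label{eq:blocks}
\E_A\sup_{v,e}|\operatorname{avg}f-\bar f_1|\le\E\sup_{v,e}\Big|\frac1K\sum_{l=1}^Kf(\omega_l)-\bar f_1\Big|,
\end{equation}
where $\omega_1,\dots,\omega_K$ are independent blocks of independent rows.

\emph{Clipping.} Outside an event of superpolynomially small probability, all $KN$ rows are regular, and every matrix formed from $n$ of them has squared norm at most $C\log n$. The first fact is concentration on the sphere. The second is a union bound over $n^{O(n)}$ matrices, each of which has norm at most $C+r/\sqrt n$ with probability at least $1-2\exp(-cr^2)$; see~\cite{V}. Hence, for every $e$, the sum of $T$ over any $n$ rows is at most $3Cn\log n$. It follows that fewer than $n$ rows have $T>\log^2n$, and that their values of $T$ sum to at most $3Cn\log n$. By~\eqref{eq:clip}, replacing $f$ by $f_1$ on the right of~\eqref{eq:blocks} costs $\tO(n^{-1/3}+n/K)$. The exceptional event is negligible because $T\le3n$.

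\emph{Counting.} Fix the blocks. The $K$ chosen rows are determined by the signs of $O(KN^2)$ linear forms in $(v,e)\in\R^{2n}$, so there are $n^{O(n)}$ possible choices. For a fixed row, $F_1$ is an $\tO(n)$-Lipschitz function of $e$ on the sphere. The vectors $(f_1(\omega_l))_{l\le K}$ therefore have a $1/n$-net of size $n^{O(n)}$ in the maximum norm. Their entries are $\tO(1)$, so symmetrization and Hoeffding's inequality bound the right side of~\eqref{eq:blocks}, with $f_1$ in place of $f$, by $\tO(\sqrt{n/K})$.

\emph{Comparison with the ideal step.} Write the $N$ uniform rows as $g_i/\|g_i\|$, which leaves the scores unchanged. For fixed $(v,e)$, outside an event of superpolynomially small probability, all of them have $T\le\log^2n$ and $\|g_i\|^2/n=1+O(n^{-1/3})$. The actual and ideal steps then choose the same index, with two exceptions. The first row may win the Select step, which has probability at most $1/N$. Or $|\pr{g_1}e|$ may lie within a factor $1+O(n^{-1/3})$ of the independent quantity $|\pr{g_*}e|$, which has probability $O(n^{-1/3})$. Bounding the contribution of the superpolynomially small event by the Cauchy-Schwarz inequality, we get $|\bar f_1-\Delta|=\tO(n^{-1/3}+1/N)$.

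Thus $\E_A\sup_{v,e}|\operatorname{avg}f-\Delta|=\tO(n^{-\varepsilon/2})$, and Markov's inequality finishes the proof.
\end{proof}

From now on we normalize $\|e\|=1$ when computing $\Delta$. The next lemma describes the part of $D$ that the Select step cannot see.

\begin{lemma}\label{lem:hidden}
Let $P$ be an orthogonal projection, $Q=I-P$ and $\sigma=\|Qe\|$. Suppose the index of $g_*$ is determined by $Pg_2,\dots,Pg_N$. Then $QD=\kappa Qe$ for a scalar $\kappa$. Without Test, $\kappa=1$. With Test,
\begin{equation}\label{eq:kappa}
1\le\kappa\le2,\qquad \kappa\sigma^2\le\sigma^2+\frac{1+\sigma^2}\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $X=\pr{g_*}e$ and $Y=\pr{g_1}e$. Averaging over $g_1$ gives
\begin{equation}\label{eq:D}
D=\E[\psi(X)g_*]+\E[\chi(X)]\,e .
\end{equation}
Without Test, $\psi(r)=r$ and $\chi=0$. With Test,
$$\psi(r)=r\,\Prob(|Y|\le|r|),\qquad \chi(r)=\E[Y^2\mathbf 1_{\{|Y|>|r|\}}]=\Prob(|Y|>|r|)+2|r|\varphi(r).$$
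The vector $Qg_*$ is standard Gaussian on the range of $Q$ and independent of $Pg_*$. Gaussian integration by parts gives $\E[\psi(X)Qg_*]=\E[\psi'(X)]Qe$. So $QD=\kappa Qe$ with $\kappa=\E[\psi'(X)+\chi(X)]$.

With Test this equals $1+4\E[|X|\varphi(X)]$, which lies in $[1,2]$ because $|r|\varphi(r)\le\varphi(1)<1/4$. For the second bound assume $\sigma>0$. Given $Pg_*$, the variable $X$ is normal with some mean $\xi$ and variance $\sigma^2\le1$, so its density is at most $\varphi(r-\xi)/\sigma$. Moreover,
$$4\int|r|\varphi(r)\varphi(r-\xi)\,dr=\frac2\pi\exp\Big(-\frac{\xi^2}4\Big)J\Big(\frac\xi2\Big),\qquad J(w)=\int|r|\exp\big(-(r-w)^2\big)\,dr .$$
Since $J(0)=1$, $J'(0)=0$ and $J''\le2$, we have $J(w)\le1+w^2\le\exp(w^2)$. Therefore $\kappa\le1+2/(\pi\sigma)$, and $2\sigma\le1+\sigma^2$ gives~\eqref{eq:kappa}.
\end{proof}

For larger sketches we can compute all of $D$.

\begin{lemma}\label{lem:drift}
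Suppose $\|M\|=O(\tau(M))$. Let $u=v/\|v\|$, with $u=0$ if $v=0$, and let $\rho=\pr ue$. Then
$$D=\kappa e+H\rho\,u+O(n^{-c}),$$
where the scalars $\kappa$ and $H$ satisfy, for large $n$,
\begin{gather}
1\le\kappa\le2,\qquad h/20\le H\le2h,\qquad |H-h|\rho^2\le1,\label{eq:H}\\
\kappa+H\rho^2\ge\kappa_0,\qquad \kappa(1-\rho^2)\le\kappa_0(1-\rho^2/2).\label{eq:k0}
\end{gather}
Without Test, $\kappa=1$ and $H=h$.
\end{lemma}

\begin{proof}
Note that $\E\max(Z_1^2,Z_2^2)=1+2/\pi$. If $v=0$, then $g_*=g_N$ and $D=\kappa_0e$, and we take $H=h$.

Let $v\neq0$. We first remove the denominators from the scores. Outside an event of superpolynomially small probability, $\|\Phi g_i\|^2=(1+O(n^{-1/3}))\operatorname{tr}M$ for all $i$. The denominators then matter only if the two largest values of $|\pr{g_i}u|$ are within a factor $1+O(n^{-1/3})$. Given that the second largest is $r$, the largest is distributed as $|Z_1|$ conditioned on $|Z_1|\ge r$, and so has density at most $r+1$. The denominators thus matter with probability $\tO(n^{-1/3})$. For a unit vector $w$, the $L^2$ norm of $\max_i|\pr{g_i}e\pr{g_i}w|$ is $O(\log N)$. By the Cauchy-Schwarz inequality, removing the denominators changes $D$ by $O(n^{-c})$ in norm.

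Now Lemma~\ref{lem:hidden} applies with $P=uu^T$ and $\sigma^2=1-\rho^2$. It gives the bounds on $\kappa$, including the second part of~\eqref{eq:k0}, because $\sigma^2\le(1+\sigma^2)/2$. We have $X=\rho G+\sigma Z$, where $G=\pr{g_*}u$ is symmetric, $\E G^2=h+1$, and $Z$ is an independent standard normal. By~\eqref{eq:D},
$$D=\kappa e+\big(\E[\psi(X)G]-\rho\,\E\psi'(X)\big)u .$$
Since $\E[\psi(\sigma Z)G]=0$, the coefficient of $u$ is $H\rho$ with
$$H=\E\Big[G^2\int_0^1\psi'(r\rho G+\sigma Z)\,dr\Big]-\E\psi'(X).$$
Without Test, $\psi'=1$ and $H=h$.

With Test, $\kappa+H\rho^2=\E\max(X^2,Y^2)$. This lies between $\E X^2=1+h\rho^2$ and $2+h\rho^2$, so $|H-h|\rho^2\le1$. It is also at least $1+2/\pi$. Indeed, $|G|$ stochastically dominates $|Z_1|$, and the tails of $|w+\sigma Z|$ increase with $|w|$, so $|X|$ dominates $|Z_1|$ too.

Finally, $0\le\psi'\le3/2$ gives $H\le\frac32(h+1)\le2h$. If $\rho^2>1/2$, then $H\ge h-2$. If $\rho^2\le1/2$, then $\Prob(|w+\sigma Z|\ge1)\ge\Prob(|Z|\ge\sqrt2)>0.15$ for every real $w$. As $\psi'\ge2/3$ outside $(-1,1)$, we get $H\ge(h+1)/10-3/2\ge h/20$.
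\end{proof}

\noindent\textbf{Remark.} Take $\Phi=I$ and $W=\|e\|^2$, so that $\Delta=-(\kappa+H\rho^2)+o(1)$. With $v=0$ we find $S=1+o(1)$ for RK, and $S=1+2/\pi+o(1)$ for the better of two random rows. With $v=e$ we find $S=h+O(1)$ for exact selection. These are the benchmarks of the introduction.

\subsection{Sketches that reduce the dimension}

Suppose $d+1\le(1-\varepsilon)n$. Let $P$ project onto a $(d+1)$-dimensional space containing $x$ and the rows of $\Phi$, let $Q=I-P$, and put
$$\theta=\frac n{2n-d-1}.$$

\begin{theorem}\label{thm:barrier}
Let $\Phi$ be any nonzero $d\times n$ matrix with $d+1\le(1-\varepsilon)n$, and let $x$ be arbitrary. Without Test, set $\bar\kappa=1$. With Test, set $\bar\kappa=1+2/\pi$ if $d+1\le3n/4$, and $\bar\kappa=2$ otherwise. With probability $1-o(1)$ over $A$, for all $x_0$ and $k$,
$$\E\|e_k\|^2\ge(1-\theta)\Big(1-\frac{2\theta\bar\kappa+O(n^{-c})}n\Big)^k\|e_0\|^2 .$$
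In particular, $S\le\kappa_0+o(1)$ when $d=o(n)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:v}, $v_k$ lies in the range of $P$, so Lemma~\ref{lem:hidden} applies. Take $B=I-\theta P=(1-\theta)I+\theta Q$. The value of $\theta$ is chosen so that $\tau(B)=2(1-\theta)$. The progress $\pr De$ of the step therefore cancels from~\eqref{eq:L}:
$$\cL V=-2(1-\theta)\pr De-2\theta\kappa\sigma^2+2(1-\theta)\pr De=-2\theta\kappa\sigma^2 .$$
We claim that $\kappa\sigma^2\le\bar\kappa V$, where $V=1-\theta(1-\sigma^2)\ge\sigma^2$. This is clear when $\bar\kappa$ is $1$ or $2$. If $d+1\le3n/4$, then $\theta\le4/5<(\pi+1)/(\pi+2)$, and~\eqref{eq:kappa} gives
$$\kappa\sigma^2\le\Big(1+\frac2\pi\Big)\Big(1-\frac{\pi+1}{\pi+2}(1-\sigma^2)\Big)\le\Big(1+\frac2\pi\Big)V .$$
Now iterate~\eqref{eq:transfer} with $W=V$, and use $(1-\theta)\|e\|^2\le V(e)\le\|e\|^2$.
\end{proof}

The proof is unchanged if $\Phi x_k$ is replaced in the Select step by any vector computed before the sample is drawn. The same cancellation also limits rules of arbitrary form that inspect all $m$ sketches.

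\begin{theorem}\label{thm:rules}
Let $m\le\exp(n^{1/4})$ and $d+1\le(1-\varepsilon)n$, and let $\Phi,x,x_0$ be fixed. Consider any Kaczmarz method that never uses a row twice, and that chooses each row from knowledge of all pairs $(\Phi a_i,b[i])$ and of the full rows already used. With probability $1-o(1)$, for all $k\le m$,
$$\E\big[\,\|e_k\|^2\,\big|\,Pa_1,\dots,Pa_m\big]\ge(1-\theta-o(1))\Big(1-\frac{2\theta+o(1)}n\Big)^k\|e_0\|^2 .$$
\end{theorem}

\begin{proof}
Put $p=(d+1)/n$ and $\delta=n^{-1/3}$. With probability $1-o(1)$, $|\|Pa_i\|^2-p|\le\delta$ for all $i$. Let $\theta'=1/(2-p-\delta)$ and $B=I-\theta'P$. Every row then has $\pr a{Ba}\ge2(1-\theta')$, so for every $e$,
$$V(e-\pr aea)\ge V(e)-2\theta'\pr ae\pr{Qa}e .$$
The pairs $(\Phi a_i,b[i])$ are functions of the $Pa_i$. Given the $Pa_i$ and the past, the part $Qa$ of any unused row is uniform on a centered sphere in the range of $Q$. Hence $\pr ae\pr{Qa}e$ has conditional mean
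$$\frac{\|Qa\|^2\|Qe\|^2}{n(1-p)}\le\frac{1+\delta/\varepsilon}n\,V(e).$$
Iterating gives the claim.
\end{proof}

\subsection{Homogeneous systems}

Let $b=0$, so that $v=Me$. Rescaling $\Phi$ does not change the method. In this subsection we take $\tau(M)=1$ and assume $\|M\|=O(1)$. Put
$$q=\pr e{Me},\qquad t=Hq/\|Me\|^2\ge0,$$
with $t=0$ if $Me=0$. Lemma~\ref{lem:drift} says that $D=\kappa e+tMe+O(n^{-c})$. We omit this error below, since it changes each $\Delta$ by $o(1)$. Then
\begin{equation}\label{eq:LV}
\cL V=-2\kappa V-2t\pr{Be}{Me}+\tau(B)(\kappa+tq).
\end{equation}
In particular, the form $U_\eta=\pr e{(M+\eta I)e}=q+\eta$ satisfies
\begin{equation}\label{eq:LU}
\cL U_\eta=-2(\kappa+H)q+(1-\eta)(\kappa+tq).
\end{equation}
We know little about how $t$ and $q$ vary along the run, so we pair $U_\eta$ with a second form that eliminates them. We first show that small eigenvalues limit the rate.

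\begin{lemma}\label{lem:edge}
Suppose a fraction $\gamma\ge h^{-3}$ of the eigenvalues of $M$ lie in $[0,s]$, where $s=O(1)$. If $\kappa\le\bar\kappa\le2$ and $H\le\bar H\le2h$ at every state, then
$$S\le2\bar\kappa+\frac{4s}{1+2s}\bar H+o(1).$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $M$ for $[0,s]$. Take $B=\Pi+\gamma I$, so that $\tau(B)=2\gamma$, and take $\eta=\gamma/h^2$. By~\eqref{eq:LV},
$$\cL V\ge-2\kappa V-2t\pr{\Pi e}{Me}.$$
Since $\pr{\Pi e}{Me}\le\min(sV,q)$ and $V\ge\gamma$, we have $U_\eta\pr{\Pi e}{Me}\le(s+\eta/\gamma)qV$. Together with~\eqref{eq:LU}, this gives
$$\frac{\cL V}V\ge-2\kappa-2\Big(s+\frac\eta\gamma\Big)\frac{tq}{U_\eta},\qquad \frac{\cL U_\eta}{U_\eta}\ge-2(\kappa+H)+(1-\eta)\frac{tq}{U_\eta}.$$
Let $s'=(s+\eta/\gamma)/(1-\eta)=s+O(h^{-2})$ and $W=(VU_\eta^{2s'})^{1/(1+2s')}$. The terms in $t$ cancel, leaving $\Delta\ge-2\kappa-4s'H/(1+2s')$. Apply Lemma~\ref{lem:transfer}.
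\end{proof}

We can now find the rate for a well conditioned $M$ with any limiting spectrum.

\begin{theorem}\label{thm:spectral}
Let $b=0$, $\tau(M)=1$ and $\|M\|=O(1)$. Suppose the empirical eigenvalue distribution of $M$ converges weakly to $\mu$, and $\lambda_{\min}(M)\to\lambda_*=\min\operatorname{supp}\mu>0$. Define
$$y(s)=\int\frac\lambda{\lambda-s}\,d\mu(\lambda),\qquad \zeta=\sup\{s\in[0,\lambda_*):y(s)\le2\}.$$
Then, with or without Test,
$$S=\Big(\frac{4\zeta}{1+2\zeta}+o(1)\Big)\,2\log N .$$
\end{theorem}

\begin{proof}
At every state $\rho^2=q^2/\|Me\|^2\ge\lambda_{\min}(M)/\|M\|$, so $H=h+O(1)$ by~\eqref{eq:H}. Fix $s\in(0,\lambda_*)$ and take $B=M(M-sI)^{-1}$. Then $BM=M+sB$ and $\tau(B)\to y(s)$. Equations~\eqref{eq:LV} and~\eqref{eq:LU} give
$$\frac{\cL V}V=-2st+(\tau(B)-2)\frac{tq}V+O(1),\qquad \frac{\cL U_0}{U_0}=-2h+t+O(1).$$
For $W=(VU_0^{2s})^{1/(1+2s)}$ we obtain
$$(1+2s)\Delta=-4sh+(\tau(B)-2)\frac{tq}V+O(1).$$
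The function $y$ is continuous and strictly increasing, with $y(0)=1$. If $s<\zeta$, then $\tau(B)<2$ for large $n$, and Lemma~\ref{lem:transfer} gives $S\ge4sh/(1+2s)-O(1)$. If $\zeta<s<\lambda_*$, then $\tau(B)>2$ for large $n$, and $S\le4sh/(1+2s)+O(1)$. For fixed $s>\lambda_*$, a positive fraction of the eigenvalues lie below $s$, and Lemma~\ref{lem:edge} gives the same upper bound. Let $s$ approach $\zeta$ from both sides.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Let $b=0$, and let $\Phi$ be a Gaussian sketch with $d/n\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $d\le n$, then without Test $S=\dfrac2{2-\alpha}+o(1)$. With Test,
$$\frac2{2-\alpha}-o(1)\le S\le\frac4{2-\alpha}+o(1).$$
\item[(b)] If $\alpha>1$, then with or without Test $S=(\Lambda(\alpha)+o(1))\,2\log N$, where
$$\Lambda(\alpha)=\frac{4(\sqrt\alpha-1)^2}{\alpha+2(\sqrt\alpha-1)^2}\quad(1<\alpha\le4),\qquad \Lambda(\alpha)=\frac{\alpha-2}{\alpha-1}\quad(\alpha\ge4).$$
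\end{enumerate}
\end{theorem}

\begin{proof}
We use the following standard facts~\cite{BS}, with convergence in probability. We have $\tau(M)\to1$ and $\|M\|\to(1+\alpha^{-1/2})^2$. The eigenvalue distribution tends to the Marchenko-Pastur law $\mu$, which has mass $\max(1-\alpha,0)$ at zero. If $\alpha>1$, then $\lambda_{\min}(M)$ tends to $\lambda_*=\min\operatorname{supp}\mu=(1-\alpha^{-1/2})^2$, and for $s<\lambda_*$ the transform $\Gamma=\int(\lambda-s)^{-1}d\mu$ satisfies $1+s\Gamma=\Gamma/(1+\Gamma/\alpha)$. Rescaling to $\tau(M)=1$ does not affect these limits.

\emph{Part (b).} Since $y=1+s\Gamma$, eliminating $\Gamma$ gives
$$s=\frac{(y-1)(\alpha-y)}{\alpha y}.$$
The right side increases from $0$ to $\lambda_*$ as $y$ goes from $1$ to $\sqrt\alpha$. Hence $y$ maps $[0,\lambda_*)$ onto $[1,\sqrt\alpha)$. So $\zeta=\lambda_*$ if $\alpha\le4$, and $\zeta=(\alpha-2)/(2\alpha)$ if $\alpha>4$. Substitute in Theorem~\ref{thm:spectral}.

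\emph{Part (a), upper bounds.} For $\alpha<1$ use Theorem~\ref{thm:barrier}, decreasing $\varepsilon$ if necessary. For $\alpha=1$ put $\ell=\lceil n/h^3\rceil$. The first $d-\ell$ rows of $\Phi$ vanish on some $\ell$-dimensional subspace, which can be chosen independently of the other rows. On this subspace the other rows form an $\ell\times\ell$ Gaussian matrix, whose squared norm is at most $9\ell/d$ with probability $1-o(1)$. By the minimax principle, $M$ has at least $\ell$ eigenvalues below $h^{-2}$ for large $n$. Lemma~\ref{lem:edge} with $s=h^{-2}$ gives $S\le2+o(1)$ without Test and $S\le4+o(1)$ with Test.

\emph{Part (a), lower bound.} Fix $z>0$ and put
$$y_z=\tau\big(M(M+zI)^{-1}\big),\qquad \theta_z=\frac1{2-y_z},\qquad B=I-\theta_zM(M+zI)^{-1}.$$
By concavity $y_z\le1/(1+z)$, so $1-\theta_z$ is bounded away from zero. Direct computation gives
$$\tau(B)=2(1-\theta_z),\qquad BM=(1-\theta_z)M+z(I-B).$$
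The terms in $tq$ cancel from~\eqref{eq:LV}, leaving
$$\cL V=-2\kappa\theta_zV+2\kappa(1-\theta_z)(1-V)-2tz(1-V).$$
Here $V\ge1-\theta_z$, $0\le1-V\le q/z$ and $1\le\kappa\le2$. Using also~\eqref{eq:LU} and~\eqref{eq:H}, we get
$$\frac{\cL V}V\le-2\theta_z+\frac{4q}z,\qquad \frac{\cL U_1}{U_1}=-\frac{2(\kappa+H)q}{1+q}\le-\frac{hq}{10(1+\|M\|)}.$$
Take $W=V^{1-\beta}U_1^\beta$ with $\beta=40(1+\|M\|)/(zh)=o(1)$. Then $\Delta\le-2\theta_z(1-\beta)$, so $S\ge2\theta_z-o(1)$. Finally, $y_z\to\int\lambda(\lambda+z)^{-1}d\mu$ as $n\to\infty$, and this integral tends to $\alpha$ as $z\to0$.
\end{proof}

\noindent\textbf{Remarks. 1.} If $x_0$ is independent of $\Phi$, then in the first iteration $q\to1$ and $\|Me\|^2\to1+1/\alpha$. That iteration has speed-up $(\frac\alpha{1+\alpha}+o(1))\,2\log N$. For $\alpha\ge4$, the coefficient $\Lambda(\alpha)$ is this same expression evaluated at $\alpha-2$. In that range, reuse costs exactly $2n$ rows of the sketch to leading order.

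\textbf{2.} For $1<\alpha<4$ the rate is set by the smallest eigenvalues of $M$ alone, and for $\alpha>4$ by the whole spectrum. This parallels condensation in Kingman's model of selection and mutation~\cite{Ki}: in~\eqref{eq:LV}, selection favors small eigenvalues, while the trace term spreads error over all of them. Resolvent quadratic forms are a known tool for high-dimensional stochastic gradient descent~\cite{CPPS}.

\medskip
Changing the sketch between iterations restores a logarithmic gain with $d<n$. The scheme below is a version of the coordinate subsampling proposed for matching pursuit in~\cite{PERA}.

\begin{corollary}\label{cor:switch}
Let $b=0$, and split the coordinates into a fixed number $L\ge2$ of equal blocks. If each iteration takes $\Phi$ to be the restriction to a uniformly random block, then $S=(1/L+o(1))\,2\log N$. If one block is kept throughout, then $S\le2\kappa_0/(2-1/L)+o(1)$.
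\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to each of the $L$ sketches with $W=\|e\|^2$. By~\eqref{eq:H}, $\Delta=-h\rho^2+O(1)$. Here $\rho^2$ is the squared norm of $e$ on the block, whose average is $1/L$. The second claim is Theorem~\ref{thm:barrier}.
\end{proof}

\subsection{Inhomogeneous systems}

When $x\ne0$, the vector $v_k$ in~\eqref{eq:v} tends to $(M-I)x$. The Select step then favors one fixed direction, whatever the error may be.

\begin{theorem}\label{thm:inhom}
Let $x\ne0$ be fixed and let $\Phi$ be a Gaussian sketch with any number of rows $d=d(n)$. Then $S\le\kappa_0+o(1)$. If $d/n$ is bounded away from zero, then $S=\kappa_0+o(1)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:barrier} covers $d=o(n)$. Passing to subsequences, we may assume that $d/n$ is bounded away from zero. Then $\|M\|=O(\tau(M))$ with probability $1-o(1)$. For $W=\|e\|^2$, \eqref{eq:k0} gives $\Delta\le-\kappa_0+o(1)$. Thus $S\ge\kappa_0-o(1)$, and in particular
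\begin{equation}\label{eq:crude}
\E\|e_k\|^2\le\Big(1-\frac1{2n}\Big)^k\|e_0\|^2 .
\end{equation}

Almost surely $(M-I)x\ne0$; let $u_0$ be its direction. By~\eqref{eq:v} there is a radius $r>0$ such that $\|u-u_0\|\le1/n$ whenever $\|e_k\|<r$. The error never leaves this ball once it has entered. Take $B=I-\frac12u_0u_0^T$. For a normalized error from the ball, we have $V=1-\rho^2/2$, $Bu=u/2$ and $\tau(B)=1$, each up to $O(1/n)$. Lemma~\ref{lem:drift} gives
$$\cL V=-2\kappa V-H\rho^2+(\kappa+H\rho^2)+o(1)=-\kappa(1-\rho^2)+o(1)\ge-(\kappa_0+o(1))V .$$
By~\eqref{eq:transfer}, $S\le\kappa_0+o(1)$ provided $\Prob(0<\|e_j\|<r)>0$ for some $j$.

Suppose there is no such $j$. A step sends $e\ne0$ to zero only if the sample contains a row parallel to $e$. Almost surely no two rows are parallel, so this has probability at most $N/m\le n^{-1-\varepsilon}$. Hence $\E\|e_k\|^2\ge r^2(1-n^{-1-\varepsilon})^k$ for all $k$, contradicting~\eqref{eq:crude}.
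\end{proof}

\section{Numerical Values}\label{sec:num}

The table evaluates Theorem~\ref{thm:main} and the first remark after it, for $b=0$ and without Test. The entries are leading terms of the formulas, not simulations. Exact selection has speed-up $h\sim2\log N$.

\begin{center}
\begin{tabular}{l|ccccccc}
$d/n$ & $1/2$ & $1$ & $3/2$ & $2$ & $3$ & $4$ & $10$\\\hline
first iteration & $0.33h$ & $0.50h$ & $0.60h$ & $0.67h$ & $0.75h$ & $0.80h$ & $0.91h$\\
long run & $4/3$ & $2$ & $0.13h$ & $0.29h$ & $0.53h$ & $0.67h$ & $0.89h$
\end{tabular}
\end{center}

A square sketch delivers half of the greedy gain at the start. To keep half in the long run takes nearly $3n$ rows. The early part of an error curve can therefore greatly overstate the eventual rate.

Two cases are not settled here. With the Test step, $b=0$ and $0<\alpha\le1$, we have determined $S$ only within a factor of two. Also, our analysis of RKJL needs rotation invariance and the size condition~\eqref{eq:size}, so it does not cover the $60000\times1000$ Bernoulli matrices in the experiments of~\cite{EN}.

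\end{document}
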